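# The Price of Local Collaboration in Federated Combinatorial Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated combinatorial causal bandits with subset-level clusters, each subset of a node's incoming weights is shared by its own cluster of agents. Sharing is then not transitive, and we ask whether an agent ever needs data from agents with whom it shares no parameter. It does. Call an algorithm $r$-local if the data that influence any one agent come from a ball of radius $r$ in the graph joining cluster-mates. For each fixed $r$ and long horizons $T$, we show that the worst-case regret of the best $r$-local algorithm with $M$ agents and $\kappa$ clusters is $\tilde\Theta\big(\sqrt{MT\min\{M,\kappa^{1+1/r}\}}\big)$. The upper bound holds on every causal graph, and the lower bound on a graph with $2r+6$ nodes. In some federations, $r$ hops are essentially no better than learning alone, while $r+1$ hops save a factor $M^{1/(2r+2)}$. Over all causal graphs, the radius needed to attain the usual sum-over-clusters rate is $\Theta(\log M/\log\log M)$. On a single graph with eight nodes, every constant radius pays a polynomial price.

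## 1 INTRODUCTION

A causal bandit learner repeatedly intervenes on a causal model in order to raise a target variable [Lattimore et al., 2016]. In the combinatorial version, it may fix several variables at once and then observe the others [Feng and Chen, 2023].

Wu et al. [2026] introduced a federated form of this problem, FedCCB, with a distinctive kind of heterogeneity. The parents of each node are divided into subsets, and every subset has its own clustering of the agents. Their algorithm, FedSCuB, pools statistics within each cluster. For a fixed causal graph, the leading term of their regret bound is $\tilde O(\sum_C\sqrt{|C|T})$, with one summand for each cluster $C$.

When a single partition governs all parameters, agents outside one's cluster are irrelevant. Subset-level clusters are different. In Figure 1 of Wu et al., agents 1 and 2 share one subset, agents 2 and 3 share another, and agents 1 and 3 share nothing. This raises a question:

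*Does an agent ever need the data of agents with whom it shares no parameter, and if so, from how far away?*

The form of the regret bound suggests that cluster-mates are enough. The obstacle is that a low-regret agent keeps its most valuable variables fixed at 1. It then observes only the sum of their influences, and separating the summands requires costly interventions. A cluster-mate's data are therefore confounded by the mate's other subsets. Removing that confounding involves the mate's own cluster-mates, and so on. We determine how far this chain must be followed.

Our contributions are the following.

- We define the collaboration radius of a federated algorithm. For every causal graph, we give an algorithm of radius $r$ whose regret is within a factor $\tilde O(M^{1/(2r+2)})$ of the sum-over-clusters rate (Theorem 4.1).
- We prove that this exponent is optimal for every $r$, even when all clusters are known (Theorem 4.2). In particular, using only cluster-mates' data can cost a factor $M^{1/4}$.
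- We show that the critical radius over all causal graphs is $\Theta(\log M/\log\log M)$, using a construction based on locally decodable codes (Theorem 4.3 and Corollary 4.4).
- We show that no constant radius suffices even on one fixed graph with eight nodes (Theorem 4.5).

## 2 PROBLEM FORMULATION

**Local Causal Models.** There are $M$ agents with a common, known directed acyclic graph $\mathcal G=(\mathcal V,\mathcal E)$ on $N$ nodes. Its only root is the constant $X_0\equiv1$, and the target $Y$ is a sink. All variables lie in $[0,1]$ and are observed. For agent $m$, each node $X\ne X_0$ obeys
$$X=\theta_{X,m}\cdot \boldsymbol{pa}(X)+\eta_X .$$
Here $\boldsymbol{pa}(X)$ is the vector of parent values, and $\eta_X$ has mean zero given the variables preceding $X$ in a fixed topological order. As in Feng and Chen [2023], the weights are nonnegative and $\|\theta_{X,m}\|_1\le1$.

In round $t$, agent $m$ chooses a set $S_m(t)\subseteq\mathcal V\setminus\{X_0,Y\}$ of at most $K$ nodes, sets them to 1, and observes a fresh independent sample. Let $\mu_m(S,\theta)$ be its mean of $Y$ under intervention $S$ and weights $\theta$. For true weights $\theta^*$, the regret is
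$$\mathbb E\sum_{t=1}^T\sum_{m=1}^M\Big(\max_S\mu_m(S,\theta^*)-\mu_m(S_m(t),\theta^*)\Big).$$

**Cluster Structure.** A cluster structure $\mathcal C$ divides each node's parents into subsets and assigns a partition of $[M]$ to each subset. Agents in the same part, or *cluster*, have equal weights on that subset. We take $\mathcal C$ to be known, as in the lower bound of Wu et al. [2026].

Let $\kappa$ be the number of distinct sets of agents that occur as clusters, and let $\kappa(A)$ count those that meet $A\subseteq[M]$. Define
$$\Phi=\sum_C\sqrt{|C|},$$
where the sum is over distinct clusters. Up to factors depending on $\mathcal G$, the sum-over-clusters rate is $\Phi\sqrt T$.

**Collaboration Radius.** The *sharing graph* joins two agents if they lie in a common cluster. An *$r$-ball* is the set of agents within distance $r$ of some agent.

Restricting messages alone would not capture locality, because agents can signal through their interventions. We therefore restrict dependence. The *table* of agent $m$ lists, for every round and every intervention, the observation it would receive. We may take all entries to be independent. An algorithm maps a random seed and the past observations of all agents to their next interventions.

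**Definition 2.1.** An algorithm is *$r$-local*, or has *radius $r$*, if for every value of the seed and every agent $m$, there is an $r$-ball $B\ni m$ such that the interventions of $m$ are determined by the tables of the agents in $B$.

The ball need not be centered at $m$. The definition covers disjoint coalitions of radius $r$ with unlimited internal communication. It also covers protocols with $r$ prescheduled synchronizations, in each of which all agents simultaneously tell their cluster-mates everything they know.

Let $\mathcal R_r(\mathcal C,T)$ be the minimax regret of $r$-local algorithms over all instances with structure $\mathcal C$. Throughout, $c>0$ and $C_0$ denote absolute constants whose values may change between statements.

## 3 METHODOLOGY

Our algorithm has two phases. It first divides the agents into groups of small radius without splitting clusters too often. Each group then learns all of its weights jointly.

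### 3.1 GROUPING PHASE

We use the ball-growing method of Awerbuch and Peleg [1990], measuring a ball by the number of clusters it meets.

**Algorithm 1: Grouping** (input: $A\subseteq[M]$ and $r\ge1$)

Set $a=\kappa(A)$. While some agent of $A$ is unassigned:

1. Let $A_0$ consist of one unassigned agent of $A$.
2. For $i=0,\dots,r-1$, let $A_{i+1}$ be the unassigned agents of $A$ that lie in a cluster meeting $A_i$.
3. Choose $i<r$ with $\kappa(A_{i+1})\le a^{1/r}\kappa(A_i)$, and make $A_{i+1}$ a group.

**Lemma 3.1** (Grouping). *Algorithm 1 partitions $A$ into groups $G$, each contained in an $r$-ball, such that $\sum_G\kappa(G)\le\kappa(A)^{1+1/r}$.*

### 3.2 JOINT LEARNING PHASE

Fix a group $G$. Its weights form a vector with one coordinate for each edge and each cluster of that edge's subset that meets $G$. The dimension $p$ satisfies
$$p\le|\mathcal E|\min\{|G|,\kappa(G)\}.$$
The admissible vectors form a convex body $\Theta\subset\mathbb R^p$. Let $\pi$ be uniform on $\Theta$.

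We need regret proportional to $\sqrt p$, whereas a joint confidence ellipsoid would give $p$. We therefore adapt Feel-Good Thompson sampling [Zhang, 2022] to causal models and simultaneous play. Let $S_m(\theta)$ maximize $\mu_m(\cdot,\theta)$, with a fixed rule for ties. Define
$$J(\theta)=\sum_{m\in G}\mu_m(S_m(\theta),\theta),\qquad 
\ell_t(\theta)=\sum_{m\in G}\ \sum_{X\notin S_m(t)\cup\{X_0\}}\big(X_m(t)-\theta_{X,m}\cdot\boldsymbol{pa}(X_m(t))\big)^2,$$
where $X_m(t)$ is the observed value of $X$. Set
$$\Lambda=3+p\log(N|G|T),\qquad 
\lambda=\min\Big\{\frac1{4|G|},\sqrt{\frac{\Lambda}{6N|\mathcal E||G|T}}\Big\}.$$

**Algorithm 2: Joint learning in a group $G$**

For $t=1,\dots,T$:

1. Form $\rho_t(d\theta)\propto\exp\big(\lambda tJ(\theta)-\frac12\sum_{s<t}\ell_s(\theta)\big)\,\pi(d\theta)$.
2. Each $m\in G$ independently draws $\theta\sim\rho_t$ and plays $S_m(\theta)$.
3. The members of $G$ share their observations.

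From now on, write $\beta=26|\mathcal E|\sqrt N\log(3NMT)$.

**Lemma 3.2** (Regret of a Group). *If $T\ge M^2$, the total regret of Algorithm 2 on $G$ is at most*
$$\beta\sqrt{|G|\,T\min\{|G|,\kappa(G)\}}.$$

Both lemmas are proved in Appendix B.

## 4 THEORETICAL RESULTS

Combining the two phases gives the following bounds, proved in Appendix C.

**Theorem 4.1** (Regret at Radius $r$). *For every causal graph, budget and cluster structure, and all $r\ge1$ and $T\ge M^2$,*
$$\mathcal R_r(\mathcal C,T)\le\beta\sqrt{MT\min\{M,\kappa^{1+1/r}\}}\tag{1}$$
*and*
$$\mathcal R_r(\mathcal C,T)\le5\beta\,M^{1/(2r+2)}\,\Phi\sqrt T.\tag{2}$$

Taking $r\ge\log M$ shows that unrestricted collaboration attains $O(\beta\Phi\sqrt T)$. The lower bounds below therefore separate local algorithms from unrestricted ones on the same structure.

### 4.1 LOWER BOUNDS

For $L\ge2$, let $\mathcal G_L$ have the $2L+4$ nodes $X_0,U_1,U_1',\dots,U_L,U_L',W,Z,Y$, and the edges
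$$X_0\to U_l,\,U_l',\,W;\qquad U_l,\,U_l'\to Z;\qquad U_l,\,U_l',\,Z,\,W\to Y\qquad(l\in[L]).$$
The budget is $K=2L+1$.

**Theorem 4.2** (Matching Lower Bound). *Let $r\ge1$ and $T\ge C_0^{\,r}M^2\log^2(2M)$.*

*(a) For every $M$ and every $\kappa_0\ge r+1$, some structure on $\mathcal G_{r+1}$ with $M$ agents and at most $\kappa_0$ clusters satisfies*
$$\mathcal R_r(\mathcal C,T)\ge c\,4^{-r}\sqrt{MT\min\{M,\kappa_0^{1+1/r}\}}.$$

*(b) If $M=n^{r+1}$, some structure on $\mathcal G_{r+1}$ has all clusters of size $n$, has $\Phi\le(r+1)M^{1-1/(2r+2)}$, and satisfies*
$$\mathcal R_r(\mathcal C,T)\ge c\,4^{-r}M\sqrt T,\qquad 
\mathcal R_{r+1}(\mathcal C,T)\le\beta\sqrt{r+1}\;M^{1-1/(2r+2)}\sqrt T.$$

Thus (1) and (2) are both tight for each fixed $r$, up to one logarithmic factor. Independent learning attains $\beta M\sqrt T$ by Lemma 3.2. In part (b), the polynomial gain therefore comes entirely from the last hop.

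The factor $4^{-r}$ makes this separation vanish when $r$ is of order $\sqrt{\log M}$. A different construction reaches larger radii.

**Theorem 4.3** (Growing Radius). *Let $r\ge1$ and $k\ge3$ be integers with $4^{r+1}\le k^{k-1}$. Some structure on $\mathcal G_{k^2+1}$ with $k^k\le M\le k^{8k}$ satisfies, for all $T\ge\exp(C_0k^2\log k)$,*
$$\mathcal R_r(\mathcal C,T)\ge c\,k^{-5}M^{1/(64r)}\,\Phi\sqrt T.$$

Call a function $r(M)$ *sufficient* if, for some constant $a$,
$$\mathcal R_{r(M)}(\mathcal C,T)\le\big(N\log(3MT)\big)^a\,\Phi\sqrt T$$
for all graphs, budgets and structures with $M\ge16$ and $T\ge M^2$.

**Corollary 4.4** (Critical Radius). *The radius $\lceil\log M/\log\log M\rceil$ is sufficient. No radius $o(\log M/\log\log M)$ is sufficient.*

In particular, $o(\log M/\log\log M)$ prescheduled synchronizations among cluster-mates cannot attain this rate, whatever the message size.

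In the preceding results, the causal graph grows with $r$. This growth is not needed for a polynomial separation.

**Theorem 4.5** (One Fixed Graph). *For every $r\ge1$, there are structures on the eight-node graph $\mathcal G_2$, with $M$ arbitrarily large, such that for all $T\ge C_0M^3$,*
$$\mathcal R_r(\mathcal C,T)\ge c\,M^{1/(48(2r+1)^4)}\,\Phi\sqrt T.$$

Appendix D reduces all three theorems to a problem in linear algebra, and Appendices E–G give the constructions.

*Remark 4.6.* The hard instances satisfy the proximity and separation assumptions of Wu et al. [2026]. Weights are equal within clusters. Distinct clusters of one subset are at least $1/(64LM)$ apart, independently of $T$. Moreover, every non-intervened node other than $X_0$ has noise variance at least $1/64$.

**Comparison to Prior Methods.** Whole-vector clustering [Blaser et al., 2024] gives a sharing graph made of disjoint cliques. A globally shared component [Li and Wang, 2022] makes it complete. In both cases, radius 1 already reaches every relevant agent.

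FedSCuB has no fixed radius, because its residuals use estimates from other clusters and each synchronization can carry information further. Our lower bounds therefore do not contradict its stated rate. They show that any algorithm with that rate must use distant data. The analysis of FedSCuB treats the estimation errors of other subsets as centered noise [Wu et al., 2026, Lemma E.1]. We do not use that step, and Theorem 4.1 independently establishes the rate for known clusters.

## 5 AN ILLUSTRATIVE EXAMPLE

Consider Theorem 4.2(b) with $r=1$. Arrange $n^2$ agents in a square. One subset of weights is shared along rows and another along columns. Agent $(i,j)$ has two good interventions, whose difference in value is proportional to
$$F(i,j)=\zeta_1(i)+\zeta_2(j).$$
Its good interventions reveal this sum, but not the two summands.

Now add $\mathbf 1\{i'=i\}+\mathbf 1\{j'=j\}-1$ to every $F(i',j')$. This preserves the additive form and changes $F(i,j)$. It changes nothing else in row $i$ or column $j$, so no cluster-mate notices it.

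An agent $(i',j')$ outside that row and column shares no parameter with $(i,j)$. Yet it supplies the last term of the identity
$$F(i,j)=F(i,j')+F(i',j)-F(i',j').$$
Access to such agents lowers the regret from $\Omega(n^2\sqrt T)$ to $\tilde O(n^{3/2}\sqrt T)$.

## 6 RELATED WORK

**Federated and Clustered Bandits.** The closest work is Wu et al. [2026], which introduces the model but does not study the distance over which data are needed. Earlier clustering methods group entire parameter vectors [Gentile et al., 2014, Blaser et al., 2024]. Stacking shared and private weights into one regression also appears in Shi et al. [2024]. Blanchard and Goyal [2025] study groups with overlapping arm sets, where each observation concerns a single shared parameter.

**Learning over Networks.** Cesa-Bianchi et al. [2016] and Barnea et al. [2025] study agents that face a common bandit problem on a communication network. Our graph instead records which parameters agents share. Jochmans and Weidner [2019] relate the accuracy of fixed-effect estimates to network connectivity. Rossi et al. [2017] show that limited cooperation suffices when absolute measurements accompany relative ones. Kearns et al. [2025] prove that depth is necessary when agents pass on predictions based on different features. None of these works gives a trade-off between regret and radius for partially shared parameters.

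**Locality in Algorithms and Codes.** Definition 2.1 is modeled on locality in distributed computing, where trade-offs between radius and solution quality are classical [Linial, 1992, Kuhn et al., 2016]. Our first construction uses the ANOVA decomposition [Hoeffding, 1948]. The second is a real-valued version of Reed–Muller local decoding [Yekhanin, 2012]. The third uses the subspace distance [Kötter and Kschischang, 2008]. The last two also use random sampling followed by deletion, as in Erdős [1959].

## 7 CONCLUSION AND LIMITATIONS

With subset-level clusters, the benefit of federation can depend on agents who share no parameter with the beneficiary. We found the exact worst-case exponent for every fixed radius, and the order of the radius at which the loss becomes polylogarithmic.

Our upper bound assumes known and exact clusters. Its algorithm communicates in every round, and we make no claim about computational efficiency. The results concern long horizons and interventions that set variables to 1. On a single fixed graph, the optimal exponent as $r\to\infty$ remains open: for $\mathcal G_2$, it lies between $\Omega(r^{-4})$ and $O(r^{-1})$.

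# APPENDIX

- Appendix A states the technical lemmas.
- Appendices B and C prove the upper bounds.
- Appendix D gives the reduction used for all lower bounds.
- Appendices E, F and G give the three constructions.

## A TECHNICAL LEMMAS

**Lemma A.1** (Standard Facts; see Lattimore and Szepesvári [2020]).

1. *If $\eta$ has mean zero and lies in an interval of length 1, then $\mathbb Ee^{x\eta}\le e^{x^2/8}$ for all real $x$.*
2. *Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.*
3. *$\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$.*
4. *Run one algorithm in two bandit environments. The KL divergence between the laws of its seed and history is the sum, over actions, of the expected number of plays in the first environment times the divergence of one observation.*

In item 4, an action will be an agent together with an intervention.

Write $e_{X,m}(\theta)=\theta_{X,m}-\theta^*_{X,m}$. For $X\ne X_0$, let $v_{X,m}(S)$ be the true mean of $\boldsymbol{pa}(X)$ under $S$ if $X\notin S$, and the zero vector otherwise. Sums over $X$ below exclude $X_0$. The next lemma is a version of the bounded smoothness property of Feng and Chen [2023].

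**Lemma A.2.** *For all admissible $\theta$,*
$$|\mu_m(S,\theta)-\mu_m(S,\theta^*)|\le\sum_X|e_{X,m}(\theta)\cdot v_{X,m}(S)|.$$

*Proof.* Let $\delta_X$ be the mean of $X$ under $\theta$ minus its mean under $\theta^*$. It vanishes on $S\cup\{X_0\}$. At any other node,
$$\delta_X=\theta_{X,m}\cdot\delta_{\mathrm{parents}(X)}+e_{X,m}\cdot v_{X,m}(S).$$
Since $\|\theta_{X,m}\|_1\le1$, the running maximum of $|\delta|$ along a topological order increases by at most $|e_{X,m}\cdot v_{X,m}(S)|$ at $X$. ∎

## B PROOFS OF LEMMAS 3.1 AND 3.2

*Proof of Lemma 3.1.* We have $\kappa(A_0)\ge1$ and $\kappa(A_r)\le a$, so the index in Step 3 exists. The group $A_{i+1}$ contains $A_0$ and lies within distance $i+1\le r$ of it.

Charge $\kappa(A_{i+1})$ equally to the clusters meeting $A_i$. Each receives at most $a^{1/r}$. Afterwards these clusters contain no unassigned agent of $A$, so they are never charged again. The total charge is at most $a^{1+1/r}$. ∎

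*Proof of Lemma 3.2.* Put $g=|G|$, and let $\mathbb E_t$ denote expectation given the history before round $t$. Define
$$\Sigma_{X,m}=\mathbb E_{\theta\sim\rho_t}\big[v_{X,m}(S_m(\theta))\,v_{X,m}(S_m(\theta))^\top\big],$$
$$Q_t(\theta)=\sum_{m\in G}\sum_X\|e_{X,m}(\theta)\|^2_{\Sigma_{X,m}},\qquad 
a_t=\mathbb E_{\rho_t}\min\{1,Q_t/(6N)\}.$$
Also put $\Delta_t(\theta)=\ell_t(\theta)-\ell_t(\theta^*)$ and $\bar J(\theta)=J(\theta)-J(\theta^*)$.

**Step 1: an exponential moment.** Fix $\theta$ and $m$. Let $u_X=e_{X,m}(\theta)\cdot\boldsymbol{pa}(X_m(t))$ at non-intervened nodes, and $u_X=0$ elsewhere. Then $|u_X|\le1$, so $\Upsilon=\sum_Xu_X^2\le N$. Agent $m$ contributes $\Upsilon-2\sum_Xu_X\eta_X$ to $\Delta_t(\theta)$.

Applying Lemma A.1(1) conditionally along the topological order gives
$$\mathbb E_t\exp\Big(2\sum_Xu_X\eta_X-\Upsilon/2\Big)\le1.$$
By convexity, $e^{-x/2}\le1-x/(3N)$ on $[0,N]$. Cauchy–Schwarz therefore gives
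$$\mathbb E_t\exp\Big(\sum_Xu_X\eta_X-\Upsilon/2\Big)\le\big(\mathbb E_te^{-\Upsilon/2}\big)^{1/2}\le\exp\big(-\mathbb E_t\Upsilon/(6N)\big).$$
Jensen's inequality, conditional on the intervention, shows that $\mathbb E_t\Upsilon\ge\sum_X\|e_{X,m}(\theta)\|_{\Sigma_{X,m}}^2$. The agents act independently given the past, so
$$\mathbb E_te^{-\Delta_t(\theta)/2}\le e^{-Q_t(\theta)/(6N)}.\tag{3}$$

**Step 2: a potential.** Let
$$V_t=\int\exp\Big(\lambda t\bar J-\tfrac12\sum_{s\le t}\Delta_s\Big)d\pi .$$
Then $V_0=1$ and $V_t/V_{t-1}=\mathbb E_{\rho_t}e^{-\Delta_t/2}\big/\mathbb E_{\rho_t}e^{-\lambda\bar J}$. Apply Jensen's inequality to the numerator and denominator, and use (3) with $e^{-x}\le1-\frac12\min\{1,x\}$. This gives
$$\mathbb E_t\log(V_t/V_{t-1})\le-a_t/2+\lambda\,\mathbb E_{\rho_t}\bar J.$$

For $\delta=1/(NgT)$, the set $(1-\delta)\theta^*+\delta\Theta$ has prior mass $\delta^p$. On this set, $|e_{X,m}\cdot z|\le\delta$ for every vector $z$ with entries in $[0,1]$. Hence $\frac12\sum_{t\le T}\Delta_t\le3/2$ there, and $|\bar J|\le1/T$ by Lemma A.2. It follows that $\log V_T\ge-\Lambda$. Summing over rounds,
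$$-\mathbb E\sum_t\mathbb E_{\rho_t}\bar J\le\frac\Lambda\lambda-\frac1{2\lambda}\mathbb E\sum_ta_t.\tag{4}$$

**Step 3: decoupling.** The conditional expected regret in round $t$ is $-\mathbb E_{\rho_t}\bar J+b_t$, where
$$b_t=\mathbb E_{\theta\sim\rho_t}\sum_{m\in G}\big[\mu_m(S_m(\theta),\theta)-\mu_m(S_m(\theta),\theta^*)\big].$$
The event $Q_t>6N$ contributes at most $ga_t$ to $b_t$. On its complement, Lemma A.2 and Cauchy–Schwarz bound the sum, almost surely, by
$$\sqrt{Q_t(\theta)}\,\Big(\sum_{m,X}\|v_{X,m}(S_m(\theta))\|^2_{\Sigma_{X,m}^{+}}\Big)^{1/2},$$
where $+$ denotes the pseudoinverse. The sum in parentheses has $\rho_t$-mean $\sum_{m,X}\operatorname{rank}\Sigma_{X,m}\le g|\mathcal E|$. Using Cauchy–Schwarz again, and then $\lambda\le1/(4g)$,
$$b_t\le ga_t+\sqrt{6Ng|\mathcal E|a_t}\le\frac{a_t}{2\lambda}+6\lambda Ng|\mathcal E|.$$

Together with (4), this bounds the regret by
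$$\Lambda/\lambda+6\lambda Ng|\mathcal E|T\le4g\Lambda+5\sqrt{Ng|\mathcal E|T\Lambda}.$$
Put $h=\min\{g,\kappa(G)\}$. Then $\Lambda\le4|\mathcal E|h\log(3NMT)$ and $gh\le M^2\le T$, so the last expression is at most $\beta\sqrt{ghT}$. ∎

## C PROOF OF THEOREM 4.1

Apply Algorithm 1 to a set $A$, and run Algorithm 2 separately in every group. The resulting algorithm is $r$-local. By Lemmas 3.1 and 3.2 and Cauchy–Schwarz, the agents of $A$ have total regret at most
$$\beta\sqrt{|A|\,T\min\{|A|,\kappa(A)^{1+1/r}\}}.\tag{5}$$
Taking $A=[M]$ proves (1).

For (2), let $A^{(i)}$ consist of the agents whose smallest cluster has size in $[2^i,2^{i+1})$. Let $\kappa_i$ count the clusters of size at least $2^i$. Then
$$\kappa(A^{(i)})\le\kappa_i,\qquad |A^{(i)}|\le2^{i+1}\kappa_i,\qquad 
\min\{M,\kappa_i^{1+1/r}\}\le M^{1/(r+1)}\kappa_i.$$
Apply (5) to each $A^{(i)}$ separately. The total regret is at most $\beta M^{1/(2r+2)}\sqrt T$ times
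$$\sum_{i\ge0}2^{(i+1)/2}\kappa_i=\sum_C\ \sum_{i\ge0:\,2^i\le|C|}2^{(i+1)/2}\le5\Phi.\qquad∎$$

## D A REDUCTION FOR THE LOWER BOUNDS

Any partitions $\mathcal C_1,\dots,\mathcal C_L$ of $[M]$ define a structure $\mathcal C$ on $\mathcal G_L$. Partition $\mathcal C_l$ governs the edge into $U_l$, the edge into $U_l'$, and the subset $\{U_l,U_l'\}$ of the parents of $Z$. Partition $\mathcal C_1$ also governs the edge into $W$ and the whole parent set of $Y$.

Write $C_l(m)$ for the cluster of $m$ in $\mathcal C_l$. Since $\sum_C|C|\le LM$, Cauchy–Schwarz gives
$$\Phi\le\sqrt{\kappa LM}.\tag{6}$$

**Definition D.1.** Let $H,s,\Gamma\ge1$. An *$(r,H,s,\Gamma)$-certificate* assigns to each $l$ and each $C\in\mathcal C_l$ a vector $\psi_l(C)$ in a finite-dimensional Euclidean space, with the following properties.

1. Every $\psi_l(C)$ has norm at most $\Gamma$.
2. Every $\phi(m):=\sum_l\psi_l(C_l(m))$ has norm at most 1.
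3. For every agent $m$ and every $r$-ball $B\ni m$, some vector $\alpha$ satisfies
$$\|\alpha\|\le H,\qquad\langle\alpha,\phi(m)\rangle=1,\qquad\sum_{m'\in B}\langle\alpha,\phi(m')\rangle^2\le s.$$

**Lemma D.2.** *If such a certificate exists and $\sqrt T\ge C_0ML^4H^4\Gamma^2\log(2MLH)$, then*
$$\mathcal R_r(\mathcal C,T)\ge\frac{c\,M}{LH}\sqrt{\frac Ts}.$$

*Proof.* Fix an $r$-local algorithm. We may assume that its regret is at most $M\sqrt T$ on every instance, since otherwise the bound holds for it.

**Step 1: the instances.** Give the clusters of each $\mathcal C_l$ distinct tags $\tau_l(C)\in\{1/M,2/M,\dots,1\}$. Let $\zeta=(\zeta_l(C))$ satisfy $\|\zeta\|_\infty\le1/(4L)$. For agent $m$, abbreviate $\tau_l=\tau_l(C_l(m))$ and $\zeta_l=\zeta_l(C_l(m))$.

In instance $I_\zeta$, all nonroot variables are conditionally Bernoulli, with the following means given the preceding variables:
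$$U_l,U_l':\ \frac{1+\tau_l}4,\qquad W:\ w=\frac{1+\tau_1}4,\qquad 
Z:\ \sum_l\Big[\Big(\frac{2+\tau_l}{8L}+\zeta_l\Big)U_l+\frac{2-\tau_l}{8L}U_l'\Big],$$
$$Y:\ \frac1{4L}\sum_l(U_l+U_l')+\frac Z{8L}+\frac W{16L(1-w)}.$$
These weights are admissible. The tags give the separation stated in Remark 4.6. The noise bound there holds because all conditional means are at most $3/4$ and have expectation at least $1/16$.

Put $F(m)=\sum_l\zeta_l(C_l(m))$, so that $|F(m)|\le1/4$. Let $\mathbf U$ be the set of all $2L$ nodes $U_l,U_l'$, and define
$$S_Z=\mathbf U\cup\{Z\},\qquad S_W=\mathbf U\cup\{W\}.$$
Compared with setting every parent of $Y$ to 1, the interventions lose the following amounts.

| Intervention | Loss in the mean of $Y$ |
|---|---|
| $S_Z$ | $1/(16L)$ |
| $S_W$ | $1/(16L)-F(m)/(8L)$ |
| $\mathbf U$ | at least $3/(32L)$ |
| any set not containing $\mathbf U$ | at least $1/(8L)$ |

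Call the interventions in the last two rows *costly*. Each has regret at least $1/(32L)$.

Under $S_Z$, the observation does not depend on $\zeta$. Under $S_W$, it depends on $\zeta$ only through $Z\sim\mathrm{Ber}(1/2+F(m))$.

**Step 2: a prior.** Let $\xi$ be a standard Gaussian vector, and set
$$\varepsilon=\frac H{20\sqrt{sT}},\qquad\zeta_l(C)=\varepsilon\langle\xi,\psi_l(C)\rangle.$$
Then $F(m)=\varepsilon\langle\xi,\phi(m)\rangle$. Put $x=\sqrt{2\log(160MLH)}$ and $\|\xi\|_\psi=\max_{l,C}|\langle\xi,\psi_l(C)\rangle|$. A union bound gives
$$\Pr(\|\xi\|_\psi>\Gamma x)\le\frac1{80H}.\tag{7}$$

We use only $\xi$ in $\Xi=\{\xi:\|\xi\|_\psi\le\Gamma(x+3)\}$. For these, $\|\zeta\|_\infty\le b:=\varepsilon\Gamma(x+3)$, and the condition on $T$ ensures $b\le1/(4L)$.

**Step 3: removing costly information.** Define the *censored environment* to agree with $I_\zeta$ on $S_Z$ and $S_W$, and with $I_0$ on costly interventions. It is a bandit environment, though it need not be a causal model.

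On a costly intervention, the true and censored environments differ only in the conditional mean of $Z$, and by at most $Lb$. Either both means are zero, or the censored mean lies in $[1/(8L),1/2]$. By Lemma A.1(3), one observation has divergence at most $16L^3b^2$.

The expected number of costly interventions in $I_\zeta$ is at most $32LM\sqrt T$. By Lemma A.1(4), the divergence between the true and censored laws of the seed and history is at most
$$512L^4M\sqrt T\,b^2\le\frac{2ML^4H^2\Gamma^2(x+3)^2}{\sqrt T}.$$
Let $c_1=e^{-9/2}/320$. If $C_0$ is large enough, Lemma A.1(2) shows that these laws are within total variation $c_1/H$, for every $\xi\in\Xi$.

**Step 4: mistakes in the censored environment.** Say that $m$ makes a *mistake* in round $t$ if $\xi\in\Xi$ and either

- $F(m)\le-\varepsilon/H$ and $S_m(t)\ne S_Z$, or
- $F(m)\ge\varepsilon/H$ and $S_m(t)=S_Z$.

By the table and $|F(m)|\le1/4$, a mistake has regret at least $\varepsilon/(8LH)$ in $I_\zeta$.

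Fix $m$, $t$ and the seed. Take the ball $B$ from Definition 2.1 and the vector $\alpha$ from Definition D.1. Let
$$A=\Big\{\xi:\ -\frac2H\le\langle\xi,\phi(m)\rangle\le-\frac1H,\quad\langle\xi,\alpha\rangle\le0,\quad\|\xi\|_\psi\le\Gamma x\Big\}.$$

Cauchy–Schwarz gives $1/H\le\|\phi(m)\|\le1$. The standard normal density exceeds $1/20$ on $[-2,0]$, so the first condition has probability at least $1/(20H)$. Given $\langle\xi,\phi(m)\rangle=y<0$, the variable $\langle\xi,\alpha\rangle$ is Gaussian, possibly degenerate, with mean $y/\|\phi(m)\|^2<0$. The second condition thus has conditional probability at least $1/2$. With (7), we obtain $\Pr(A)\ge1/(80H)$.

For $\xi\in A$, put $\xi'=\xi+3\alpha/H$. Both points lie in $\Xi$. We have $F(m)\le-\varepsilon/H$ at $\xi$ and $F(m)\ge\varepsilon/H$ at $\xi'$. Since $\langle\xi,\alpha\rangle\le0$ and $\|\alpha\|\le H$, the Gaussian density at $\xi'$ is at least $e^{-9/2}$ times that at $\xi$.

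Under $\xi$ and $\xi'$, the censored tables of $B$ differ in law only in their $S_W$ entries. The relevant Bernoulli means lie in $[1/4,3/4]$, so the divergence is at most
$$\frac{16}3\,T\Big(\frac{3\varepsilon}H\Big)^2\sum_{m'\in B}\langle\alpha,\phi(m')\rangle^2\le\frac{48}{400}.$$
Their total variation distance is therefore at most $1/2$. These tables determine $S_m(t)$. Writing $\tilde P$ for censored probabilities, we get
$$\tilde P_\xi(S_m(t)\ne S_Z)+\tilde P_{\xi'}(S_m(t)=S_Z)\ge\tfrac12.$$
Integrate over $A$ and its disjoint translate. The censored probability of a mistake is at least $e^{-9/2}/(160H)=2c_1/H$.

**Step 5: conclusion.** Average over the seed and apply Step 3. In the true environment, each pair $(m,t)$ has mistake probability at least $c_1/H$. Some $\xi\in\Xi$ therefore has regret at least
$$MT\cdot\frac{c_1}H\cdot\frac\varepsilon{8LH}=\frac{c_1}{160}\cdot\frac M{LH}\sqrt{\frac Ts}.\qquad∎$$

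## E PROOF OF THEOREM 4.2

Let $L=r+1$. Give each agent a type $y\in[n]^L$, with at most $s$ agents of any type. Partition $\mathcal C_l$ groups agents whose types agree outside coordinate $l$. Thus $\kappa\le Ln^r$.

**The certificate.** Take orthonormal vectors $e_{I,z}$, indexed by proper subsets $I\subsetneq[L]$ and $z\in[n]^I$. For an agent of type $y$, set
$$\phi(y)=2^{-L/2}\sum_{I\subsetneq[L]}e_{I,y_I}.$$
Let $\psi_l$ collect the terms for which $l$ is the smallest index outside $I$. It does not depend on $y_l$, so it is a function of the cluster in $\mathcal C_l$. All $\psi_l$ and $\phi$ have norm at most 1.

Consider an $r$-ball whose center has type $z$. Each hop changes at most one coordinate, so every type in the ball agrees with $z$ somewhere. Fix a type $x$ in the ball, and let $D=\{i:x_i=z_i\}\ne\emptyset$. With $\chi_i(y)=\mathbf 1\{y_i=x_i\}$, define
$$f=\prod_{i=1}^L\chi_i-\prod_{i\in D}(\chi_i-1)\prod_{i\notin D}\chi_i.$$
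The subtracted term is nonzero only if $y_i\ne z_i$ for every $i$. Hence $f(y)=\mathbf 1\{y=x\}$ on the ball.

On expanding $f$, the term of degree $L$ cancels. Thus $f=\sum_{I\subsetneq[L]}\sigma_I\prod_{i\in I}\chi_i$ with $\sigma_I\in\{-1,0,1\}$. The vector
$$\alpha=2^{L/2}\sum_{I\subsetneq[L]}\sigma_Ie_{I,x_I}$$
satisfies $\|\alpha\|\le2^L$ and $\langle\alpha,\phi(y)\rangle=f(y)$. We have an $(r,2^L,s,1)$-certificate. For the stated range of $T$, Lemma D.2 gives
$$\mathcal R_r(\mathcal C,T)\ge\frac{cM}{L2^L}\sqrt{T/s}.\tag{8}$$

**Part (a).** Choose $n=\lfloor\min\{M^{1/L},(\kappa_0/L)^{1/r}\}\rfloor\ge1$, and distribute the agents as evenly as possible among the types. Then $\kappa\le\kappa_0$ and $s\le2M/n^L$. Also,
$$n^L\ge2^{-L}L^{-2}\min\{M,\kappa_0^{1+1/r}\}.$$
Substitute into (8) and use $L^22^{3L/2}=O(4^r)$.

**Part (b).** Use one agent of each type. Then $s=1$, all clusters have size $n$, and $\Phi\le Ln^r\sqrt n=LM^{1-1/(2r+2)}$. The lower bound follows from (8).

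The whole federation is an $(r+1)$-ball. Applying Lemma 3.2 to this single group, with $\kappa\le LM/n$, gives the upper bound. ∎

## F PROOFS OF THEOREM 4.3 AND COROLLARY 4.4

*Proof of Theorem 4.3.* Put $q=k^2$ and $L=q+1$. Let $\mathcal D$ be the set of nonnegative integer vectors in $\mathbb Z^k$ with coordinate sum $q$. Then $k^{k-1}\le|\mathcal D|\le k^{3k}$.

The candidate agents are the pairs $(x,v)\in[k^5]^k\times\mathcal D$, and we call $v$ the *direction*. For $j=0,\dots,q$, partition $j$ groups candidates by the point $x+jv$. These points lie in $[k^5+k^4]^k$, so every subfamily has $\kappa\le eLk^{5k}$.

**The vectors.** Write $|y|=\sum_iy_i$. For $v\in\mathcal D$, define
$$h_v(y)=\prod_{i=1}^k\prod_{a=0}^{v_i-1}\frac{y_i-a|y|/q}{v_i-a}.$$
This polynomial is homogeneous of degree $q$. For $v'\in\mathcal D$,
$$h_v(v')=\prod_i\binom{v_i'}{v_i}=\mathbf 1\{v=v'\}.$$
To the cluster with point $y$ in partition $j$, assign
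$$\psi_j(y)=\frac{(-1)^{q-j}}{j!\,(q-j)!}\,\big(h_{v'}(y)\big)_{v'\in\mathcal D}\in\mathbb R^{\mathcal D}.$$

The coefficient of $j^q$ in $h_{v'}(x+jv)$ is $h_{v'}(v)$. The formula for the $q$-th finite difference therefore gives
$$\phi(x,v)=\sum_{j=0}^q\psi_j(x+jv)=e_v,$$
the coordinate vector indexed by $v$. At the points used, every factor of $h_v(y)$ has absolute value at most $|y|\le2k^6$. We may thus take $\Gamma=\exp(O(k^2\log k))$.

**The agents.** Let $b=(k^{k-1}/4)^{1/(2r)}\ge2$. Keep each candidate independently with probability $\rho=b/(L|\mathcal D|)$. Call a kept candidate *bad* if a path of at most $2r$ hops through kept candidates joins it to another kept candidate with the same direction.

A candidate has at most $L|\mathcal D|$ neighbors, and at most $L$ of any given direction. Conditional on being kept, it is bad with probability at most
$$\sum_{i=1}^{2r}(L|\mathcal D|\rho)^{i-1}L\rho\le\frac{2b^{2r}}{|\mathcal D|}\le\frac12.$$
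For some outcome, deleting all bad candidates leaves $M\ge bk^{5k}/(2L)$ agents. In particular, $k^k\le M\le k^{8k}$.

**The bound.** The agents in any $r$-ball now have distinct directions. Taking $\alpha=e_v$ gives an $(r,1,1,\Gamma)$-certificate. Lemma D.2 and (6) yield
$$\mathcal R_r(\mathcal C,T)\ge\frac{cM\sqrt T}L\ge\frac cL\sqrt{\frac b{2eL^3}}\;\Phi\sqrt T.$$
Finally, $L\le2k^2$ and $\sqrt b\ge\frac12k^{k/(8r)}\ge\frac12M^{1/(64r)}$. ∎

*Proof of Corollary 4.4.* If $r\ge\log M/\log\log M$, then $M^{1/(2r+2)}\le\sqrt{\log M}$. Sufficiency follows from (2).

Conversely, suppose $r(M)=o(\log M/\log\log M)$. Let $r_k$ be the maximum of 1 and the values $r(M)$ for $k^k\le M\le k^{8k}$. Then $r_k=o(k)$, so Theorem 4.3 applies with radius $r_k$ for all large $k$.

Choose an allowed horizon $T\ge M^2$ with $\log T=O(k^2\log k)$. Then
$$\mathcal R_{r(M)}(\mathcal C,T)\ge\mathcal R_{r_k}(\mathcal C,T)\ge c\,k^{k/(64r_k)-5}\,\Phi\sqrt T.$$
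The exponent of $k$ tends to infinity, whereas $N\log(3MT)=k^{O(1)}$. Hence $r(M)$ is not sufficient. ∎

## G PROOF OF THEOREM 4.5

Let $q\ge16$ be prime, and set $R=2r+1$, $k=4R^3$ and $n=q^{4R^2}$.

Consider the bipartite graph whose vertices are the $k$-dimensional and $(k+1)$-dimensional subspaces of $\mathbb F_q^{2k+1}$, with edges given by containment. It is regular of degree $\Delta=(q^{k+1}-1)/(q-1)\ge q^k$. Let $\nu$ be its number of vertices.

The candidate agents are its edges. Partitions $\mathcal C_1$ and $\mathcal C_2$ group them by their smaller and larger endpoint, respectively. Thus $\kappa\le\nu$.

**Subspace distance.** Define
$$d(u,v)=\dim u+\dim v-2\dim(u\cap v).$$
Moving either argument along an edge changes $d$ by exactly one.

At most $q^{d(u,v)}$ neighbors of $u$ are closer to $v$ than $u$ is. Indeed, if $\dim u=k$, they correspond to lines in $(u+v)/u$. If $\dim u=k+1$, they correspond to hyperplanes in $u/(u\cap v)$. Both quotients have dimension at most $d(u,v)$.

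**The agents.** Keep each edge independently with probability $n/\Delta$. Call a kept edge *straight* if every nonbacktracking walk $x_0,\dots,x_j$ of kept edges that starts with this edge and has $j\le R$ satisfies $d(x_0,x_j)=j$.

In a shortest violating walk, the distance from $x_0$ increases at every step except the last. Its edges are distinct, because the last edge cannot retrace the preceding one. Conditional on being kept, an edge therefore fails to be straight with probability at most
$$2\sum_{j=2}^R\Delta^{j-2}q^R(n/\Delta)^{j-1}\le2Rn^{R-1}q^{R-k}=2Rq^{R-4R^2}\le\tfrac12.$$
Choose an outcome with $M\ge\nu n/4$ straight edges, and use these as the agents.

Fix an agent $(a,b)$ with $a\subset b$, and put $f(u)=d(u,a)-d(u,b)$. Then $f(b)-f(a)=2$.

Any other agent in an $r$-ball containing $(a,b)$ is at most $2r$ hops away. A shortest path to it gives a nonbacktracking walk $x_0,\dots,x_j$ with $2\le j\le R$, whose first edge is $\{a,b\}$ and whose last edge is that agent. Straightness gives $d(x_0,x_i)=i$, and hence $d(x_1,x_i)=i-1$, for $1\le i\le j$. Thus $f$ takes the same value at both endpoints of the other agent. All distances involved are at most $R$.

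**The certificate.** Let $\chi(u)$ be the indicator vector of the subspace $u$, normalized to unit length. Then $\langle\chi(u),\chi(v)\rangle=q^{-d(u,v)/2}$. Define the unit vectors
$$\Psi(u)=\frac1{\sqrt{R+1}}\bigoplus_{j=0}^R\chi(u)^{\otimes j}.$$
Set $\psi_1(a)=-\Psi(a)/2$ and $\psi_2(b)=\Psi(b)/2$. Then $\|\phi(a,b)\|\le1$.

Let $P(z)=\sum_{j=0}^Rp_jz^j$ satisfy $P(q^{-i/2})=i$ for $i=0,\dots,R$. The interpolation nodes lie in $[0,1]$ and are at least $q^{-R/2}$ apart. Lagrange's formula gives
$$\sum_j|p_j|\le R(R+1)2^Rq^{R^2/2}.$$
For agent $(a,b)$, take
$$\alpha=\sqrt{R+1}\,\bigoplus_{j=0}^Rp_j\big(\chi(a)^{\otimes j}-\chi(b)^{\otimes j}\big).$$
Since $q\ge16$ and $R\ge3$, we have $\|\alpha\|\le2R(R+1)^{3/2}2^Rq^{R^2/2}\le q^{R^2}$.

Whenever $d(u,a),d(u,b)\le R$, we have $\langle\alpha,\Psi(u)\rangle=f(u)$. Therefore $\langle\alpha,\phi(\cdot)\rangle$ equals 1 at $(a,b)$ and 0 at every other agent of the ball. This is an $(r,H,1,1)$-certificate with $H=q^{R^2}$.

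**The bound.** We have $H^4=n$. Also $\nu\ge q^k=n^R\ge n^3$, so $M\ge n^4/4$. The condition $T\ge C_0M^3$ thus implies the horizon condition of Lemma D.2. That lemma and (6) give
$$\mathcal R_r(\mathcal C,T)\ge\frac{cM\sqrt T}{2H}\ge\frac c{2H}\sqrt{\frac n8}\;\Phi\sqrt T=\frac{c}{4\sqrt2}\,q^{R^2}\Phi\sqrt T.$$

An edge is specified by a list of $k+1$ vectors, so $M\le q^{(2k+1)(k+1)}\le q^{3k^2}=q^{48R^6}$. Hence $q^{R^2}\ge M^{1/(48R^4)}$. Letting $q$ grow makes $M$ arbitrarily large. ∎
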